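# Acceleration after orthogonalization: A logarithmic law for Muesterov-type methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Muesterov orthogonalizes each gradient and applies Nesterov momentum afterwards. We determine how much acceleration this order of operations allows. For convex problems on $m\times n$ matrices with condition number $\kappa$, the answer is $\kappa^{1-\Theta(1/\log m)}$ iterations, up to factors polynomial in $m$. This rate is attained by a fixed power-law momentum, even when the orthogonalization has a constant relative error. Two lower bounds match it. For any fixed positive error, $m$ large and $\log\kappa\le\sqrt m$, no algorithm does better, however adaptive or randomized. For the exact matrix sign, no fixed nonnegative combination of momentum buffers has a better exponent, and Nesterov's rule has exponent one. The logarithm in the upper bound is the norm of the Hilbert transform on matrix-valued sequences.

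## 1 Introduction

Muon [1] averages past gradients and then approximates the matrix sign of the average. Multiplied by the nuclear norm, the matrix sign is the steepest descent direction for the spectral norm [2, 3]. Convergence to stationarity is now understood even with finitely many Newton–Schulz steps [4, 5].

The two operations can also be performed in the opposite order [6]. De Oliveira, Jatkar, Vicinansa and Sontag [7] do this in *Muesterov*, which feeds a regularized matrix sign of the gradient into Nesterov's iteration. They treat the regularized sign as a bounded preconditioner and prove linear convergence for small enough momentum. Their motivation is acceleration, but their analysis leaves open whether momentum in this position makes the method faster.

Existing theory does not settle the question. Accelerated methods for non-Euclidean norms add up raw gradients before any nonlinear map is applied [8]. The lower bounds for Schatten norms [9] require the matrix size to exceed the number of iterations, so they cannot exclude a rate $\mathrm{poly}(m)\sqrt\kappa$. Variable preconditioning can reduce conjugate gradients to steepest descent [10], but this concerns one family of methods. Relative gradient errors have been studied in the Euclidean norm [11–14], where the accelerated bounds of [12, 13] become linear in $\kappa$ at constant error. Moreover, the cosine between a matrix and its sign can be close to $m^{-1/2}$, so orthogonalization is far from a small Euclidean perturbation.

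We show that acceleration survives orthogonalization, and that the gain in the exponent has order exactly $1/\log m$. First, we replace exponential momentum by a tempered power law and obtain this gain using only approximately orthogonalized gradients. Second, we prove that no algorithm with this information gains more. In particular, none runs in $\mathrm{poly}(m)\,\kappa^{0.99}$ iterations. Third, we show that fixed momentum rules meet the same barrier when the matrix sign is exact.

Several tools are borrowed. Fractional-order filters go back to Bode's work on robust feedback [15]. Our convexity estimate uses a noncausal multiplier of O'Shea–Zames–Falb type [16, 17], in the spirit of [18]. The general lower bound builds on the max-of-affine functions of [19] and the random embeddings of [20]. Playing cycles against slow quadratics follows [21].

All proofs are in the appendix.

## 2 Problem Setup and Preliminary Analysis

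We work on $\mathbb R^{m\times n}$ with $n\ge m\ge2$ and the trace inner product. The Frobenius, spectral, nuclear and Schatten-$p$ norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm nuc}$ and $\|\cdot\|_p$. A general norm is written $\|\cdot\|$, with dual $\|\cdot\|_*$. The letter $C$ denotes absolute constants.

A differentiable function $f$ with minimum $f^*$ is *$L$-smooth* and *$\mu$-PŁ* for a norm if
$$\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|,\qquad \|\nabla f(x)\|_*^2\ge2\mu\,(f(x)-f^*).$$
Here $0<\mu\le L$, and we put $\kappa=L/\mu$. Let $\mathcal F(\mu,L)$ be the class of convex functions with these properties for the Frobenius norm. It contains all $L$-smooth, $\mu$-strongly convex functions. Its members are $mL$-smooth and $\mu$-PŁ for the spectral norm.

### 2.1 Orthogonalized directions

For a compact singular value decomposition $G=U\Sigma V^\top$, put
$$\operatorname{sign}(G)=UV^\top,\qquad G^\sharp=\|G\|_{\rm nuc}\operatorname{sign}(G),\qquad \mathcal S(G,\varepsilon)=(GG^\top+\varepsilon^2I)^{-1/2}G.$$
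Muesterov is the iteration
$$y_k=x_k+\beta(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\alpha u_k,\tag{1}$$
where [7] takes $u_k=\mathcal S(\nabla f(y_k),\varepsilon)$.

For fixed $\varepsilon$, the soft sign becomes linear near a minimizer and no longer orthogonalizes. We therefore let the step and the regularizer scale with the gradient. Call $u$ an *$\eta$-accurate direction* for $G$ if
$$\|u\|\le(1+\eta)\|G\|_*,\qquad \langle G,u\rangle\ge(1-\eta)\|G\|_*^2.\tag{2}$$
The norm is spectral unless stated otherwise. These are the two properties used by the usual descent lemma, and $G^\sharp$ has them with $\eta=0$.

**Proposition 1.** *Let $\eta\in(0,1/2]$ and $G\ne0$. The following directions are $\eta$-accurate for $G$:*

*(a) $\|G\|_{\rm nuc}\,\mathcal S(G,\varepsilon)$, if $0<\varepsilon\le\eta\|G\|_{\rm nuc}/m$;*

*(b) $\tilde G^\sharp$, if $\|G-\tilde G\|_{\rm nuc}\le\frac\eta3\|\tilde G\|_{\rm nuc}$.*

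### 2.2 Which momentum rules?

A *momentum rule* is an iteration
$$x_{k+1}=x_k-\sum_{j\ge0}c_ju_{k-j},\qquad c_j=\int_{[0,1)}b^j\,\nu(db),\qquad \sum_jc_j<\infty,\tag{3}$$
where $\nu$ is a nonnegative measure and $u_k$ is a direction for $\nabla f(x_k)$ when $k\ge0$. Thus (3) is any nonnegative combination of ordinary momentum buffers.

The initial contents of the buffers are described by a bounded *history* $(u_k)_{k<0}$. A run starts *from rest* if the history is zero.

Heavy-ball momentum has $c_j=\alpha\beta^j$. The points $y_k$ in (1) follow (3) with
$$c_j=\alpha\,(\mathbf 1_{j=0}+\beta^{j+1}).\tag{4}$$

## 3 Muesterov and the Hilbert transform

For $\theta\in(0,1)$, define *long-memory Muesterov* by
$$c_j=\alpha\,\beta^j\binom{j+\theta-1}{j}.\tag{5}$$
The binomial coefficient decays like $j^{\theta-1}$. It is the $j$-th moment of the $\mathrm{Beta}(\theta,1-\theta)$ distribution, so (5) is a momentum rule.

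The admissible $\theta$ depends on a single constant of the norm. Let $\ell_2$ be the space of two-sided matrix sequences with $\|y\|_{\ell_2}^2=\sum_k\|y_k\|^2<\infty$. Define
$$(\mathcal H_\rho y)_k=\sum_{j\ne0}\frac{\rho^{|j|}}{j}\,y_{k-j},\qquad \Lambda=\sup_{0<\rho<1}\|\mathcal H_\rho\|_{\ell_2\to\ell_2}.$$
Testing on a sequence with one nonzero entry shows that $\Lambda\ge1$.

**Theorem 1.** *Let $f$ be convex, $L$-smooth and $\mu$-PŁ for a norm with constant $\Lambda$. Run (3) with the weights (5), any $\frac12$-accurate directions for that norm, and*
$$0<\theta\le\frac1{11\Lambda},\qquad \alpha=\frac1{10L},\qquad 1-\beta=(25\kappa)^{-1/(1+\theta)}.$$
*Then, for all $K\ge1$,*
$$f(x_K)-f^*\le(1-\beta)^{-\theta}\beta^{K-1}\big(f(x_0)-f^*+\alpha R_0\big),\qquad R_0=\sum_{j\ge1}\beta^j\|u_{-j}\|^2.\tag{6}$$

To apply the theorem we need the following estimate. It is classical in substance [22–24], and we include its derivation.

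**Proposition 2.** *For the Schatten-$p$ norm with $p\in\{4,8,16,\dots\}$, $\Lambda\le Cp$. For the spectral norm, $\Lambda\le C\log m$.*

Substituting these bounds in (6) gives the rates.

**Corollary 1.** *Let $f$ be convex, smooth and PŁ for the spectral norm, with condition number $\kappa_{\rm op}$. From rest, long-memory Muesterov reduces $f-f^*$ by a factor $\xi\le1/2$ within*
$$C\,\kappa_{\rm op}^{\,1-1/(C\log m)}\log(\kappa_{\rm op}/\xi)$$
*iterations. On $\mathcal F(\mu,L)$ this holds with $\kappa_{\rm op}=m\kappa$. For the Schatten-$p$ norms of Proposition 2, the corresponding exponent is $1-1/(Cp)$, independently of $m$ and $n$.*

### 3.1 Why long memory works

The velocity in (3) is a fractional integral of past directions. Convexity controls the pairing of the gradient with a fractional derivative of *future* velocities. The two operations distort magnitudes by reciprocal factors, so their composition only shifts phases. After exponential weighting, it equals $\exp(\theta\mathcal H_\rho)$.

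When $\theta\Lambda$ is small, this operator is close to the identity, however long the memory. The descent property (2) then passes through it, while the momentum multiplies the speed by $(1-\beta)^{-\theta}$.

## 4 The limits of acceleration

We now allow any algorithm that learns about $f$ through orthogonalized gradients. It chooses each query $x$ from the earlier answers, possibly at random. An *$\eta$-accurate oracle* replies with some $\eta$-accurate direction for $\nabla f(x)$. Queries need not lie in the span of the answers.

**Theorem 2.** *Let $\eta\in(0,1/2]$, $m\ge(18/\eta)^6$ and $10m\le\kappa\le e^{\sqrt m}$. Let $n$ be sufficiently large in terms of these parameters. Consider a randomized algorithm, started at $x_0=0$, that makes fewer than*
$$\frac{\kappa^{\,1-6\log(18/\eta)/\log m}}{10\,m^{3/2}}\tag{7}$$
*queries. There are a $\mu$-strongly convex $f\in\mathcal F(\mu,L)$ and an $\eta$-accurate oracle for which, with probability at least $3/4$, the output satisfies*
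$$\|\hat x-x^*\|_F>\tfrac12\|x_0-x^*\|_F.$$
*For deterministic algorithms this remains true if each query also returns $f(x)$.*

The hard function hides its minimizer at the root of a tree. The children of a node occupy different rows, so their contributions add up in the nuclear norm. This sum conceals the parent within the permitted error until every child has been revealed. Rows are reused across subtrees, which makes the tree far larger than $m$.

Let $N^\star$ be the least number of queries that suffices, for every $n$, to halve the distance to the minimizer with probability $1/2$ on all $\mu$-strongly convex members of $\mathcal F(\mu,L)$. Corollary 1 with $\xi=1/(4\kappa)$ bounds $N^\star$ from above, and Theorem 2 bounds it from below.

**Corollary 2.** *In the range of Theorem 2,*
$$m^{-C}\kappa^{\,1-C\log(1/\eta)/\log m}\le N^\star\le m^{C}\kappa^{\,1-1/(C\log m)}.$$
*In particular, $N^\star=\kappa^{1-\Theta(1/\log m)}$ for fixed $\eta$ and $C\log^2m\le\log\kappa\le\sqrt m$.*

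### 4.1 The exact matrix sign

Theorem 2 uses the oracle's freedom to make small errors. For momentum rules this freedom is unnecessary. Call a rule (3) with $u_k=\nabla f(x_k)^\sharp$ *convergent* if $f(x_k)\to f^*$ for every $f\in\mathcal F(\mu,L)$, every $x_0$ and every bounded history. The rule of Corollary 1 is convergent by (6).

**Theorem 3.** *Let $m\ge4$ and $\vartheta=\log24/\log\lfloor m/2\rfloor$. Run any convergent momentum rule from rest on $f(x)=\frac\mu2\|x\|_F^2$, with $x_0=[\,I\ \ 0\,]$. Then $\|x_k\|_F>\frac12\|x_0\|_F$ for all*
$$k\le\Big(\frac{\kappa}{64m^3}\Big)^{1/(1+\vartheta)}.\tag{8}$$
*For Muesterov's weights (4) and $m\ge200$, the same holds with $\vartheta=0$.*

There is no upper restriction on $\kappa$ here. Hence, as $\kappa\to\infty$, the best exponent among convergent momentum rules is $1-\Theta(1/\log m)$. For $m\ge200$, no constant choice of $\alpha$ and $\beta$ in (1) with exact directions has exponent below one.

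## 5 Conclusion

Momentum applied after orthogonalization can accelerate, but only by a factor $\kappa^{\Theta(1/\log m)}$, up to powers of $m$. Power-law memory attains this factor, and Nesterov extrapolation does not.

The results are worst-case and asymptotic, and we have not optimized the constants. One case remains open: adaptive algorithms with an exact matrix sign are covered by neither lower bound.

## A Proofs of theoretical claims

### A.1 Proof of Proposition 1

**Statement.** The directions in (a) and (b) satisfy (2).

*Proof.* (a) The soft sign has spectral norm at most one. Each singular value $\sigma$ of $G$ satisfies $\sigma^2/\sqrt{\sigma^2+\varepsilon^2}\ge\sigma-\varepsilon$. Summing gives $\langle G,\mathcal S(G,\varepsilon)\rangle\ge(1-\eta)\|G\|_{\rm nuc}$.

(b) Put $t=\eta/3$, $\gamma=\|G\|_{\rm nuc}$ and $\tilde\gamma=\|\tilde G\|_{\rm nuc}$, so that $|\gamma-\tilde\gamma|\le t\tilde\gamma$. Then $\|\tilde G^\sharp\|_{\rm op}\le\gamma/(1-t)\le(1+\eta)\gamma$, and
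$$\langle G,\tilde G^\sharp\rangle\ge(1-t)\tilde\gamma^2\ge(1-t)^3\gamma^2\ge(1-\eta)\gamma^2.\qquad\square$$

### A.2 Proof of Theorem 1

**Statement.** With the parameters of Theorem 1, long-memory Muesterov satisfies (6).

*Proof.* Fix $K\ge1$. Write
$$g_k=\nabla f(x_k),\quad F_k=f(x_k)-f^*,\quad\rho=\sqrt\beta,\quad\Gamma=\sum_{k=0}^{K-1}\beta^{-k}\|g_k\|_*^2.$$
Expand $(1-z)^\theta=1-\sum_{j\ge1}a_jz^j$. The $a_j$ are positive and decrease to zero. For $k\in\mathbb Z$, set
$$v_k=-\mathbf 1_{k<K}\sum_{j\ge0}c_ju_{k-j},\qquad w_k=v_k-\sum_{j\ge1}a_jv_{k+j}.$$
Thus $v_k=x_{k+1}-x_k$ for $0\le k<K$, and $w_k=0$ for $k\ge K$.

*Step 1: $w$ is close to $-\alpha u$.* Put $\hat v_k=\rho^{-k}v_k$, $\hat w_k=\rho^{-k}w_k$ and $\hat u_k=\mathbf 1_{k<K}\rho^{-k}u_k$. These sequences lie in $\ell_2$ because the history is bounded. By (2),
$$\|\hat u\|_{\ell_2}^2\le\tfrac94\Gamma+R_0.$$

Let $Z$ be the delay, $(Zy)_k=y_{k-1}$. Powers and logarithms of $I-\rho Z^{\pm1}$ are given by norm-convergent series. We have $\hat w=(I-\rho Z^{-1})^\theta\hat v$. Also, $\hat v$ agrees with $-\alpha(I-\rho Z)^{-\theta}\hat u$ at all indices $k<K$.

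Define $y=-\alpha^{-1}(I-\rho Z)^\theta\hat v$. This operator uses only present and past entries, so $y_k=\hat u_k$ for $k<K$. Since $\log(I-\rho Z^{-1})-\log(I-\rho Z)=\mathcal H_\rho$,
$$\hat w=-\alpha\,e^{\theta\mathcal H_\rho}y=-\alpha(y+r),\qquad \|r\|_{\ell_2}\le(e^{1/11}-1)\|y\|_{\ell_2}\le\tfrac1{10}\|y\|_{\ell_2}.$$
For $k\ge K$ we have $\hat w_k=0$, and hence $y_k=-r_k$. Therefore
$$\sum_{k<K}\|r_k\|^2+\sum_{k\ge K}\|r_k\|^2\le\frac1{100}\Big(\|\hat u\|_{\ell_2}^2+\sum_{k\ge K}\|r_k\|^2\Big),$$
which gives $\sum_{k<K}\|r_k\|^2\le\|\hat u\|_{\ell_2}^2/100$.

Now use (2), the Cauchy–Schwarz inequality, and $\sqrt\Gamma\,\|\hat u\|_{\ell_2}\le\frac34\Gamma+\frac13\|\hat u\|_{\ell_2}^2$. We obtain
$$\sum_{k=0}^{K-1}\beta^{-k}\langle g_k,w_k\rangle\le-\frac{7\alpha}{20}\Gamma+\frac{\alpha}{30}R_0,\qquad \sum_{k=0}^{K-1}\beta^{-k}\|w_k\|^2\le\alpha^2(3\Gamma+2R_0).$$
Because $L\alpha=1/10$, it follows that
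$$\sum_{k=0}^{K-1}\beta^{-k}\Big(\langle g_k,w_k\rangle+\frac L2\|w_k\|^2\Big)\le-\frac\alpha5\Gamma+\alpha R_0.\tag{9}$$

*Step 2: convexity.* Put $\delta_k=F_{k+1}-F_k$ for $0\le k<K$, and $\delta_k=0$ for $k\ge K$. Fix $0\le k<K$. The standard inequality for smooth convex functions, valid in any norm, gives
$$\langle g_{k+1},v_k\rangle\ge\delta_k+\frac1{2L}\|g_{k+1}-g_k\|_*^2.$$
Summation by parts gives
$$\sum_{j\ge1}a_jv_{k+j}=\sum_{j\ge1}(a_j-a_{j+1})\big(x_{\min(k+1+j,K)}-x_{k+1}\big).$$
The coefficients are nonnegative. Applying convexity at $x_{k+1}$ to each term and summing by parts again yields
$$\Big\langle g_{k+1},\sum_ja_jv_{k+j}\Big\rangle\le\sum_ja_j\delta_{k+j}.$$
Finally, $\langle g_{k+1}-g_k,w_k\rangle\le\frac1{2L}\|g_{k+1}-g_k\|_*^2+\frac L2\|w_k\|^2$. These three inequalities imply
$$\delta_k-\sum_{j\ge1}a_j\delta_{k+j}\le\langle g_k,w_k\rangle+\frac L2\|w_k\|^2.\tag{10}$$

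*Step 3: summation.* Multiply (10) by $\beta^{-k}$ and sum over $0\le k<K$. The left side becomes $\sum_{i=0}^{K-1}q_i\delta_i$, where
$$q_i=\beta^{-i}\Big(1-\sum_{j=1}^ia_j\beta^j\Big)=\beta^{-i}(1-\beta)^\theta+\sum_{j\ge1}a_{i+j}\beta^j.$$
The last sum is nonnegative and decreasing in $i$. Hence
$$q_0=1,\qquad q_{K-1}\ge\beta^{1-K}(1-\beta)^\theta,\qquad q_i-q_{i-1}\le(1-\beta)^{1+\theta}\beta^{-i}.$$
By summation by parts and the PŁ inequality,
$$\sum_{i=0}^{K-1}q_i\delta_i=q_{K-1}F_K-F_0-\sum_{i=1}^{K-1}(q_i-q_{i-1})F_i\ge q_{K-1}F_K-F_0-\frac{(1-\beta)^{1+\theta}}{2\mu}\Gamma.$$
The coefficient of $\Gamma$ equals $1/(50L)=\alpha/5$. Comparing with (9) gives $q_{K-1}F_K\le F_0+\alpha R_0$, which implies (6). $\square$

### A.3 Proof of Proposition 2

**Statement.** $\Lambda\le Cp$ for the Schatten-$p$ norm, $p=4,8,\dots$, and $\Lambda\le C\log m$ for the spectral norm.

*Proof.* We work with complex matrices. Let $H$ be the Hilbert transform on $\mathbb R$. Let $h_p$ be its norm on $L^p$ functions whose values are Hermitian matrices of a fixed size, equipped with the Schatten-$p$ norm. This norm is finite by M. Riesz's theorem, and $h_2=1$.

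Cotlar's identity, applied entrywise to $\varphi$ and $\psi=H\varphi$, gives
$$\psi^2=\varphi^2+H(\varphi\psi+\psi\varphi).$$
Hölder's inequality yields $h_{2p}^2\le1+2h_ph_{2p}$, so $h_{2p}\le2h_p+1$. Thus $h_p\le p-1$ for powers of two. The dilation $A\mapsto\begin{pmatrix}0&A\\A^*&0\end{pmatrix}$ extends this bound to rectangular matrices.

We next use the vector-valued Calderón–Zygmund theorem of Benedek, Calderón and Panzone [24, Theorem 5.6.1]. It implies that if $X$ is a Banach space and $H$ has norm $A$ on $L^p(\mathbb R;X)$ for some $p\in[4,\infty)$, then $H$ has norm at most $C(1+A)$ on $L^2(\mathbb R;X)$. For the Schatten-$p$ norm, this is at most $Cp$.

To pass to sequences, apply $\pi H$ to $\sum_ky_k\mathbf 1_{[k,k+1)}$ and average over unit intervals. The result is the convolution of $y$ with a kernel $b$ satisfying $b_0=0$ and $b_j=1/j+O(|j|^{-3})$. Jensen's inequality therefore gives $\|\mathcal H_1\|_{\ell_2\to\ell_2}\le Cp$.

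The modulations $y_k\mapsto e^{ikt}y_k$ are isometries of $\ell_2$. Conjugating $\mathcal H_1$ by them and averaging against the Poisson kernel produces $\mathcal H_\rho$. Hence $\Lambda\le Cp$.

For the spectral norm, let $p$ be the least power of two with $p\ge\max(4,\log_2m)$. Then $\|A\|_{\rm op}\le\|A\|_p\le2\|A\|_{\rm op}$, and the claim follows. $\square$

### A.4 Proof of Theorem 2

**Statement.** In the range of Theorem 2, fewer than (7) queries do not suffice to halve the distance to the minimizer.

*Proof.* By scaling, take $L=5$ and $\mu=5/\kappa$. Set
$$\tau=\frac\eta{18},\qquad B=\lfloor\sqrt m\rfloor,\qquad J=\Big\lfloor\frac{\log(\kappa/(10m))}{\log(B/\tau^2)}\Big\rfloor,\qquad N=B^J.$$
The hypotheses give $0\le J\le\sqrt m/7\le B-1$, and
$$BJ+1\le m,\qquad \tau^2B\ge2,\qquad \mu\le\frac{\tau^{2J}}{2mN}.\tag{11}$$
Also $N\ge B^{-1}(\kappa/(10m))^{\log B/\log(B/\tau^2)}$. Since $\log B\ge\frac13\log m$, this is at least (7). So the algorithm makes at most $N-1$ queries.

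*Step 1: the function.* Let $\mathcal T$ be the complete $B$-ary tree of depth $J$, with leaves $1,\dots,N$ in order. Identify each node $b$ with its interval of leaves, and let $h(b)\in\{0,\dots,J\}$ be its height.

Assign a row $r(b)$ to each node, with one row for the root and one for each pair (height, position among siblings). By (11) there are enough rows. Given orthonormal vectors $v_b\in\mathbb R^n$, put $E_b=e_{r(b)}v_b^\top$. These matrices are orthonormal and have rank one. A sum of $E_b$ with distinct rows has spectral norm one.

For a leaf $j$, define $z_j\in\mathbb R^{\mathcal T}$ by $z_j(b)=\tau^{h(b)}\mathbf 1_{j\in b}$. Then $|z_j|^2\le2$, where $|\cdot|$ is the Euclidean norm. For a probability vector $w$ on the leaves, write $z_w=\sum_jw_jz_j$ and $w(b)=\sum_{j\in b}w_j$. Define
$$\phi(y)=\max_w\Big\{\langle z_w,y\rangle-\sum_jjw_j-\tfrac16|z_w|^2\Big\}+\tfrac12|y_+|^2,$$
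$$f(x)=\phi(y)+\tfrac\mu2\|x\|_F^2,\qquad y_b=\langle E_b,x\rangle,$$
where $y_+$ is the coordinatewise positive part.

The maximum is the conjugate of a $\frac13$-strongly convex function, so it is convex and $3$-smooth. Hence $f$ is $5$-smooth and $\mu$-strongly convex. For a maximizer $w$ we have $\nabla\phi(y)=z_w+y_+$, and $w$ is supported on leaves that maximize the score
$$\langle z_j,y\rangle-j-\tfrac13\langle z_j,z_w\rangle.\tag{12}$$

*Step 2: unrevealed nodes can be omitted.* Let $\mathcal T_k$ be the set of nodes contained in $[1,k]$. Suppose that $0\le k\le N-2$ and that $y$ is supported on $\mathcal T_k$. Put
$$G^\circ=\mu x+\sum_{b\in\mathcal T_{k+1}}\partial_b\phi(y)E_b,\qquad\gamma=\|G^\circ\|_{\rm nuc}.$$
We claim that
$$\|\nabla f(x)-G^\circ\|_{\rm nuc}\le5\tau\gamma,\qquad \mu\|x\|_F\le(1+8\tau^{-J})\gamma.\tag{13}$$

For $j>k$ we have $\langle z_j,y\rangle=0$. Thus leaf $k+1$ has score greater than $-(k+2)$, while all later leaves have score at most $-(k+2)$. It follows that $w$ is supported on $[1,k+1]$, and that
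$$\langle z_j,y\rangle\ge-N\quad\text{whenever }w_j>0.\tag{14}$$

The maximal nodes of $\mathcal T_{k+1}$ partition $[1,k+1]$. The parent of each contains both $k+1$ and $k+2$, so maximal nodes of equal height are siblings. All maximal nodes therefore have distinct rows. Let $\mathcal M$ consist of those with $w(b)>0$, and put
$$\Sigma=\sum_{b\in\mathcal M}\tau^{h(b)}w(b)\ge\tau^J.$$
Only strict ancestors of these nodes contribute to $\nabla f(x)-G^\circ$. Summing over them gives
$$\|\nabla f(x)-G^\circ\|_{\rm nuc}\le\frac\tau{1-\tau}\Sigma.\tag{15}$$

It remains to bound $\gamma$ from below. For $b\in\mathcal T_{k+1}$,
$$\langle G^\circ,E_b\rangle=\mu y_b+\tau^{h(b)}w(b)+(y_b)_+.$$
The left side is at most $\gamma$, so $y_b\le\gamma$ for every node.

For $b\in\mathcal M$, apply (14) to a leaf $j\in b$ with $w_j>0$. Strict ancestors of $b$ contribute zero to $\langle z_j,y\rangle$, and strict descendants contribute at most $2\gamma$. Hence $y_b\ge-\tau^{-J}(N+2\gamma)$. Pairing $G^\circ$ with $\sum_{b\in\mathcal M}E_b$ and using (11), we get
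$$\gamma\ge\Sigma-m\mu\tau^{-J}(N+2\gamma)\ge\Sigma/2-\gamma.$$
So $\gamma\ge\Sigma/4\ge\tau^J/4$. With (15), this proves the first part of (13).

For the second part, $\langle G^\circ,x\rangle\ge\mu\|x\|_F^2-2\|x\|_F$. Therefore $\mu\|x\|_F\le\gamma+2\le(1+8\tau^{-J})\gamma$.

*Step 3: the minimizer correlates with the root.* At $x^*$ we have $\mu y+z_w+y_+=0$. Hence $y=-z_w/\mu$ and $\|x^*\|_F=|z_w|/\mu$. The root coordinate is $-\tau^J/\mu$.

Let $\bar z$ be the uniform average of the $z_j$. By (11),
$$|\bar z|^2=\tau^{2J}\sum_{i=0}^J(\tau^2B)^{-i}\le2\tau^{2J}.$$
The $w$-average of the scores (12) is at least their uniform average. This gives $|z_w|^2\le\langle\bar z,z_w\rangle+\mu N$, and so $|z_w|^2\le|\bar z|^2+2\mu N\le3\tau^{2J}$. Consequently $|\langle E_{\rm root},x^*\rangle|\ge\|x^*\|_F/\sqrt3$. By the triangle inequality,
$$\|\hat x-x^*\|_F\le\tfrac12\|x^*\|_F\quad\Longrightarrow\quad|\langle E_{\rm root},\hat x\rangle|>\tfrac1{20}\|\hat x\|_F.\tag{16}$$

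*Step 4: the oracle.* Choose the frame $(v_b)$ uniformly at random, and number the queries from $k=0$. For query $k$, at a point $x$, put
$$x^\circ=x-\sum_{b\notin\mathcal T_k}\langle E_b,x\rangle E_b,\qquad \tilde G=\mu x+\sum_{b\in\mathcal T_{k+1}}\partial_b\phi(y^\circ)E_b,$$
where $y^\circ_b=\langle E_b,x^\circ\rangle$. Consider the run in which every answer is $\tilde G^\sharp$.

This answer depends only on $x$ and the $v_b$ with $b\in\mathcal T_{k+1}$. So query $k$ depends only on the algorithm's seed and the $v_b$ with $b\in\mathcal T_k$. Given these, each remaining $v_b$ is uniform on the unit sphere of their orthogonal complement. By Markov's inequality, for any $\zeta>0$,
$$\Pr\big(\|x-x^\circ\|_F>\zeta\|x\|_F\big)\le\frac{|\mathcal T|}{\zeta^2(n-|\mathcal T|)}.$$
Treat the output as one more query. For large $n$, with probability at least $3/4$, all these at most $N$ points satisfy $\|x-x^\circ\|_F\le\zeta\|x\|_F$.

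On this event, apply (13) at $x^\circ$. Both $\tilde G-G^\circ$ and $\nabla f(x)-\nabla f(x^\circ)$ have nuclear norm at most $5\sqrt m\,\|x-x^\circ\|_F$. By the second part of (13), this is at most $C'\zeta\gamma$ when $\zeta\le1/20$, where $C'$ depends only on $m,\kappa,\eta$.

Choose $\zeta\le1/20$ so small that these bounds imply
$$\|\nabla f(x)-\tilde G\|_{\rm nuc}\le6\tau\|\tilde G\|_{\rm nuc}.$$
All answers are then $\eta$-accurate by Proposition 1(b). The root is not in $\mathcal T_{N-1}$, so (16) shows that the output fails.

Fix a frame for which this event has probability at least $3/4$ over the seed. Let the oracle return $\tilde G^\sharp$ whenever it is $\eta$-accurate, and $\nabla f(x)^\sharp$ otherwise. This proves the randomized claim.

For a deterministic algorithm, choose each $v_b$ when $b$ first enters $\mathcal T_{k+1}$, or after the output if it never does. Take it orthogonal to the earlier vectors and to the rows of all points produced so far. Then $x=x^\circ$ at every query, so $f(x)$ is determined by the vectors already chosen. The same argument applies. $\square$

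### A.5 Proof of Theorem 3

**Statement.** A convergent momentum rule does not halve $\|x_k\|_F$ within (8) iterations. For the weights (4) and $m\ge200$, one may take $\vartheta=0$.

*Proof.* Put $M=\lfloor m/2\rfloor$ and $S(t)=\sum_{j<t}c_j$. Steps 1–3 show that a rule is not convergent if, for some integer $s\ge1$ and $T=Ms$,
$$S(s)\ge m/L,\qquad S(T)\ge24S(s),\qquad 64m\mu\,TS(T)\le1.\tag{17}$$

*Step 1: the response to a square wave.* Let $\sigma(t)=1$ for $0\le t<T$, with $\sigma(t+T)=-\sigma(t)$ for all integers $t$. Put $V(t)=-\sum_jc_j\sigma(t-j)$. For $0\le t<T$,
$$V(t)-V(t-1)=-2d_t,\qquad d_t=\sum_{l\ge0}(-1)^lc_{t+lT}=\int\frac{b^t}{1+b^T}\,\nu(db).$$
The sequence $d_t$ is nonincreasing, and $c_t/2\le d_t\le c_t$. Write $D_a=\sum_{t<as}d_t$ and $D=D_M$. By (17),
$$D_1\le D/12,\qquad 24M/L\le D\le S(T).\tag{18}$$
Since $V(T-1)=-V(-1)$, we have
$$V(t)=D-2\sum_{j=0}^td_j\qquad(-1\le t<T).\tag{19}$$

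Let $\chi$ be the $2T$-periodic sequence with $\chi(t+1)-\chi(t)=V(t)$ and $\min\chi=DT$. As $|V|\le D$, we have $\chi\le2DT$.

The set where $V>0$ is an arc of the cycle. Hence $\chi$ is *cyclically unimodal*: all its superlevel sets are arcs. This property survives sampling and linear interpolation.

*Step 2: placing the maximum.* Put $\Omega(t)=\chi(t)-\chi(t+s)$ and $\omega_a=\Omega(as)+\Omega(as-1)$ for $0\le a<M$. By (19), $\omega_a<0$ if $D_{a+1}<D/2$, and $\omega_a>0$ if $D_a>D/2$.

Let $a$ be the largest index with $\omega_a\le0$. Each block of $s$ consecutive $d_t$ has sum at most $D/12$. Therefore
$$1\le a\le M-6,\qquad D_a\le D/2,\qquad D_{a+3}\le3D/4.$$
By monotonicity, $d_t\ge D/(4T)$ for all $t<(a+3)s$.

Choose $\lambda\in[0,1]$ with $(1-\lambda)\omega_a+\lambda\omega_{a+1}=0$. Define
$$Y(k)=(1-\lambda)\chi(k+as)+\lambda\chi(k+as+s),\qquad W(k)=Y(k)-Y(k+s).$$
Then $W(0)+W(-1)=0$. For $0\le t\le T-s$ we have $\Omega(t)-\Omega(t-1)=2\sum_{j=t}^{t+s-1}d_j$. It follows that $W(k)-W(k-1)\ge D/(2M)$ for $|k|<s$.

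Thus, for $0\le k<s$, the value $Y(k)$ exceeds both $Y(k-s)$ and $Y(k+s)$ by at least $D/(4M)$. The sequence $l\mapsto Y(k+ls)$ is cyclically unimodal, so
$$Y(k)\ge Y(k+ls)+\frac D{4M}\qquad(0\le k<s,\ \ l\not\equiv0\bmod 2M).\tag{20}$$

*Step 3: a periodic orbit.* Identify vectors indexed by $i\in\mathbb Z/2M\mathbb Z$ with diagonal $m\times n$ matrices, padding with zeros. Set
$$x_k=(\chi(k+is))_i,\qquad u_k=(\sigma(k+is))_i\qquad(k\in\mathbb Z).$$
These sequences satisfy the recursion (3), and $\|x_k\|_F\le R:=2DT\sqrt m$.

For $\zeta\in[0,1)$, define
$$\pi^{(0)}=(1-\zeta)\big((1-\lambda)e_a+\lambda e_{a+1}\big)+\frac\zeta{2M}u_0,\qquad\pi^{(l)}_i=\pi^{(0)}_{i+l}.$$
Each $\pi^{(l)}$ has nuclear norm one. If $\zeta>0$, then $(\pi^{(l)})^\sharp=u_k$ for $l=\lfloor k/s\rfloor$.

Let $\mathcal B$ be the Frobenius ball of radius $1/(4\sqrt m)$ about the origin. At $\zeta=0$ we have $\langle\pi^{(l)},x_k\rangle=Y(k-ls)\ge DT$, while $\langle G,x_k\rangle\le DT/2$ on $\mathcal B$. By (18), (20) and continuity, we can fix $\zeta>0$ so that, with $l=\lfloor k/s\rfloor$,
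$$\langle\pi^{(l)}-G,x_k\rangle\ge\frac D{5M}\ge\frac4L\tag{21}$$
whenever $G\in\mathcal B$ or $G=\pi^{(l')}$ with $l'\not\equiv l\pmod{2M}$.

Let $\mathcal P$ be the convex hull of $\mathcal B$ and all the $\pi^{(l)}$. Define
$$f(x)=\max_{G\in\mathcal P}\Big\{\langle G,x\rangle-\frac1L\|G\|_F^2\Big\}+\frac L4\big(\|x\|_F-R\big)_+^2.$$
This function is convex and $L$-smooth, and $f(0)=0$. The set $\mathcal P$ lies in the unit Frobenius ball, so (21) gives
$$\Big\langle G-\pi^{(l)},\,x_k-\frac2L\pi^{(l)}\Big\rangle\le0\qquad(G\in\mathcal P).$$
Hence $\nabla f(x_k)=\pi^{(l)}$ and $\nabla f(x_k)^\sharp=u_k$.

We now check the PŁ inequality. Put $t=\|x\|_F$. Testing multiples of $x$ in $\mathcal B$ shows that the first term of $f$ is at least $\min\{Lt^2/4,\ t/(8\sqrt m)\}$. For $t\ge2R$, the second term is at least $Lt^2/16$. Using (17) and (18), we get
$$f(x)\ge\frac{t^2}{32mDT}\ge2\mu t^2.$$
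Convexity gives $f(x)\le t\|\nabla f(x)\|_F$, and so $\|\nabla f(x)\|_F^2\ge2\mu f(x)$.

Thus $f\in\mathcal F(\mu,L)$, and the rule has a periodic orbit on which $f>f^*=0$. It is not convergent.

*Step 4: convergent rules are slow.* Take a convergent rule. On $\frac q2\|x\|_F^2$, from rest at $x_0=[\,I\ \ 0\,]$, its iterates are $x_k=t_kx_0$, where
$$t_{k+1}=t_k-mq\sum_{j=0}^kc_jt_{k-j},\qquad t_0=1.\tag{22}$$

First let $q=L$. The generating function of $(t_k)$ is $1/(1-z+mLz\sum_jc_jz^j)$. It is analytic in the unit disc because $t_k\to0$. The denominator is therefore nonnegative at $z=-1$. Since $\sum_j(-1)^jc_j\ge c_0/2$, we obtain $c_0\le4/(mL)\le m/L$.

Now let $q=\mu$, and let $N\ge0$ be the largest integer with $64m\mu NS(N)\le1$. It is finite because a convergent rule has $c_0>0$. Induction in (22) gives $63/64\le t_k\le1$ for $k\le N$. It remains to bound $N$ from below.

Let $s_0$ be the least $s$ with $S(s)\ge m/L$. If there is none, or if $s_0>N$, then $S(N+1)\le2m/L$.

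Otherwise $S(s_0)\le2m/L$. Since (17) cannot hold, $S(Ms)<24S(s)$ whenever $s\ge s_0$ and $Ms\le N$. Let $i$ be maximal with $M^is_0\le N$. As $c_j$ is nonincreasing,
$$S(N+1)\le M\,S(M^is_0)\le\frac{m^2}L24^i\le\frac{m^2}L(N+1)^\vartheta.$$

In both cases, maximality of $N$ gives
$$1<64m\mu(N+1)S(N+1)\le\frac{64m^3}\kappa(N+1)^{1+\vartheta}.\tag{23}$$
Every integer $k$ satisfying (8) is therefore at most $N$. This proves the first claim.

*Step 5: Muesterov's weights.* For (4) and $t\ge1$ we have $S(t)=S_\infty(1-\beta^{t+1})$, where $S_\infty=\alpha/(1-\beta)$. Since $Ms+1\ge M(s+1)/2$,
$$S(Ms)\ge S_\infty\big(1-e^{-MS(s)/(2S_\infty)}\big)\ge\min\Big\{\frac{S_\infty}2,\frac{MS(s)}4\Big\}.$$
Let $m\ge200$, so that $M\ge100$. If $Ms_0\le N$, the inequality $S(Ms_0)<24S(s_0)$ forces $S_\infty<48S(s_0)\le m^2/L$. In all other cases, Step 4 already gives $S(N+1)\le m^2/L$. Hence (23) holds with $\vartheta=0$. $\square$
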